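\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{\nabla J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{sublemma}{Sublemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{abstract}
One observed state and one cost-to-go per rollout are known to match the $\widetilde{\mathcal O}(1/\eps)$ rate of two-point methods for the discounted LQR problem. We determine how far this extends beyond linear dynamics. Let the dynamics in $\R^n$ be deterministic, with an unknown nonlinear term whose first $\beta\ge2$ derivatives are sufficiently small, and let the initial state be random and bounded. Given a stable initial gain and a discount factor close enough to one, we find an $\eps$-optimal linear policy with $\mathcal O(\eps^{-p})$ such rollouts, where
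\[
p=\max\Big\{1,\ \frac{n\beta}{(\beta-1)(n+2\beta)}\Big\}.
\]
We prove a matching lower bound around every such linear system with $A\neq0$, provided that the bound on the initial state is large enough. It holds for all learners with bounded exploration, even those that see entire trajectories, and for all learners when the linear part is not controllable. In the same setting, two-point methods need $\Theta(1/\eps)$ evaluations in every dimension. Thus, under bounded exploration, state observations can replace two-point estimates exactly when $n\le2\beta(\beta-1)$.
\end{abstract}

\title[Sample Complexity of Nearly Linear Regulators]{Sample Complexity of Nearly Linear Regulators with Bounded Exploration: A Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The Linear-Quadratic Regulator (LQR) is the standard test case for model-free methods in continuous control. Such methods are attractive mainly because they do not commit to a linear model. It therefore matters which of the guarantees proved for LQR survive when the dynamics are only close to linear.

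For LQR itself, the guarantees have improved steadily. Fazel et al.~\cite{FGKM} proved global convergence of policy gradient methods. Malik et al.~\cite{Malik} obtained $\eps$-optimality from $\widetilde{\mathcal O}(1/\eps^2)$ one-point evaluations of the cost, and from $\widetilde{\mathcal O}(1/\eps)$ two-point evaluations; see~\cite{LX} for more recent high-probability results. A two-point evaluation runs two policies from the same random initial state, so it requires a system that can be reset. Moghaddam, Olshevsky and Gharesifard~\cite{MOG} removed this requirement. Their method observes one state of a rollout, perturbs the input at that state, reads the cost-to-go, and attains the rate $\widetilde{\mathcal O}(1/\eps)$.

Their estimate is unbiased because the $Q$-function is quadratic in the input. They suggest that it may extend to nonlinear systems for which this holds approximately~\cite[Remark~3.2]{MOG}, and this is the question we study. It is also the natural place to look for a lower bound on their oracle. For noiseless linear dynamics, the $Q$-function has finitely many coefficients, which can be recovered from sufficiently rich exact data~\cite{BYB}.

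The closest results on nearly linear systems are upper bounds. Qu et al.~\cite{Qu} consider an undiscounted problem with a small nonparametric term $f(x)$ having a Lipschitz Jacobian. They prove strong convexity near the LQR gain and give a one-point method with $\widetilde{\mathcal O}(1/\eps^2)$ rollouts. Han et al.~\cite{Han} treat nonlinear terms in the span of known features. For general strongly convex objectives with $\beta$ derivatives, the optimal zero-order rate is $\eps^{-\beta/(\beta-1)}$~\cite{PT,Shamir,APT}. Those lower bounds need independent noise in every evaluation. They do not apply here, because the cost-to-go is deterministic once the state has been observed. Resets are known to help in Markov decision processes with function approximation~\cite{WWK,MFR}, but those results do not give rates for smooth control systems.

Our contribution is the sharp rate for dynamics $x_{t+1}=Ax_t+Bu_t+f(x_t,u_t)$, where the first $\beta$ derivatives of $f$ are small. Under the conditions of~\cite{MOG} on the initial gain and the discount factor, we show that $\mathcal O(\eps^{-p})$ calls to their oracle suffice, where
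\begin{equation}\label{eq:p}
p:=\max\Big\{1,\ \frac{n\beta}{(\beta-1)(n+2\beta)}\Big\}.
\end{equation}
This exponent is smaller than $\beta/(\beta-1)$ in every dimension. We then show that it cannot be improved, provided that $A\ne0$ and the bound on the initial state is large enough. The lower bound allows the learner to see whole trajectories, as in~\cite{Dean}. For controllable $(A,B)$, it requires the inputs to stay within a fixed, arbitrarily large distance of a linear policy from the sublevel set used in~\cite{MOG}. For other pairs it places no restriction on the inputs. For example, when $\beta=2$, the rate $1/\eps$ survives in dimensions $n\le4$ and becomes $\eps^{-2n/(n+4)}$ for $n\ge5$. As $n$ grows, this approaches the rate $1/\eps^2$ that needs no state observations.

Both proofs build on earlier ideas. Our estimate is that of~\cite{MOG}, with a smoothing kernel as in~\cite{PT} and a baseline as in~\cite{Williams}; see~\cite{KU} for related estimates from noisy off-policy data. Reducing variance by interpolation is classical~\cite{Novak}, and interpolation from random points is studied in~\cite{KK}. We use the interpolation weights of~\cite{DS} and analyze them with barycentric spanners~\cite{AK}. Our addition is to set the exploration size at each state from a computable bound on the interpolation error there. This avoids logarithmic losses and any density assumption on the states. In the lower bound, small bumps imitate noise, as in~\cite{WBCL,RTLV}. We place them at all fine scales, in a region that trajectories leave at once and never revisit.

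\section{Problem statement}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The first coordinate vector of $\R^m$ is $e_1$. An integer $\beta\ge2$ is fixed throughout.

Fix $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, positive definite $Q$ and $R$, and $\gamma\in(0,1)$. The stage cost is $\ell(x,u):=x^\top Qx+u^\top Ru$. A gain $K\in\R^{m\times n}$ is \emph{stable} if $M_K:=A-BK$ has spectral radius less than one. The nominal LQR cost is
\[
\C(K):=\sum_{t\ge0}\gamma^t\tr\big((M_K^t)^\top(Q+K^\top RK)M_K^t\big).
\]
For stable $K$ it equals $\tr P_K$, where $P_K=Q+K^\top RK+\gamma M_K^\top P_KM_K$. A stable gain $K_0$ is given. Let $P$ be the unique positive definite solution of the discounted Riccati equation, and let $K^*:=\gamma(R+\gamma B^\top PB)^{-1}B^\top PA$. Completing the square gives
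\begin{equation}\label{eq:square}
\ell(x,u)+\gamma(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u+K^*x)^\top(R+\gamma B^\top PB)(u+K^*x).
\end{equation}
As in~\cite{MOG}, we work with $\G:=\{K\mid\C(K)-\C(K^*)\le10\,\C(K_0)\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Every gain in $\G$ is stable.
\end{assumption}

This holds under the condition $\gamma>1-\sigma_{\min}(Q)/(11\,\C_{\rm und}(K_0))$ of~\cite[Lemma~3.2]{MOG}, where $\C_{\rm und}$ is the undiscounted cost. Indeed, an unstable gain then has cost at least $\sigma_{\min}(Q)/(1-\gamma)>11\,\C(K_0)$. We do not require $(A,B)$ to be controllable.

The true system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+f(x_t,u_t),\qquad x_0\sim\D,
\end{equation}
where the unknown function $f$ belongs to
\[
\F_\lambda:=\big\{f\in C^\beta(\R^{n+m};\R^n)\ \big|\ f(0,0)=0,\ \ \sup\|D^jf\|\le\lambda\text{ for }1\le j\le\beta\big\}.
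\]
The distribution $\D$ is also unknown. We call it \emph{admissible} if it meets the conditions used in~\cite{Malik,MOG}:
\[
\E[x_0]=0,\qquad\E[x_0x_0^\top]=I,\qquad\|x_0\|^2\le C_m\ \text{almost surely}.
\]
Let $V^K(x):=\sum_{t\ge0}\gamma^t\ell(x_t,-Kx_t)$ be the cost of the policy $u_t=-Kx_t$ in~\eqref{eq:sys} from $x_0=x$, and put
\[
Q^K(x,u):=\ell(x,u)+\gamma V^K\big(Ax+Bu+f(x,u)\big),\qquad J(K):=\E[V^K(x_0)].
\]
A gain $K$ is \emph{$\eps$-optimal} if $J(K)-J^*\le\eps$, where $J^*$ is the infimum of $J$ over all of $\R^{m\times n}$. Note that $K^*$ always denotes the nominal optimum, which need not minimize $J$.

We compare three oracles. Each call draws a fresh $x_0\sim\D$.
\begin{itemize}
\item \textbf{One-state oracle}~\cite{MOG}: the learner names $K$ and observes the closed-loop state $X=x_{\hat t}$, where $\hat t$ is independent of $x_0$ and $\PP\{\hat t=t\}=(1-\gamma)\gamma^t$. It then chooses $u$ and receives $Q^K(X,u)$. We denote the law of $X$ by $\nu_K$.
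\item \textbf{Trajectory oracle:} the learner observes every state $x_0,x_1,\dots$ and chooses every input, using all of its past observations.
\item \textbf{Two-point oracle}~\cite{Malik}: the learner names $K,K'$ and receives $V^K(x_0)$ and $V^{K'}(x_0)$.
\end{itemize}
Learners may be adaptive and randomized. In the lower bounds they know $(A,B,Q,R,\gamma)$, so one trajectory call can simulate one one-state call. A run is \emph{$U$-local} if, for each of its rollouts, there is a gain $K\in\G$ with $\|u_t+Kx_t\|\le U$ for all $t$. This is what we mean by bounded exploration.

A \emph{constant} is a positive number depending only on $(A,B,Q,R,\gamma,K_0,\beta,C_m)$, and in Section~\ref{sec:lower} also on $U$. We write $a\lesssim b$ if $a$ is at most a constant times $b$. As in~\cite{MOG}, our algorithm uses the nominal system only through a few such constants.

\subsection{Regularity properties}

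The set $\G$ is closed because $\C$ is lower semicontinuous, and bounded because $\C(K)\ge\sigma_{\min}(R)\|K\|_F^2$. By compactness and Assumption~\ref{ass}, there are $\omega>0$, $\Gamma\ge1$ and $\rho_0\in(0,1)$, independent of $C_m$, such that
\begin{equation}\label{eq:decay}
\|M_K^t\|\le\Gamma\rho_0^t\qquad\text{for all }t\ge0\text{ and }K\in\G',
\end{equation}
where $\G'$ is the open $\omega$-neighborhood of $\G$ in Frobenius norm. The next two lemmas are perturbation results in the spirit of~\cite[Theorem~1]{Qu}. Our setting differs from theirs, so we prove them in Appendix~\ref{app}.

\begin{lemma}[Smoothness of the value function]\label{lem:smooth}
There is a constant $\lambda_1\le1$ such that the following holds for $f\in\F_\lambda$ with $\lambda\le\lambda_1$. For $K\in\G'$, closed-loop trajectories satisfy $\|x_t\|\le\Gamma\|x_0\|$. The function $(K,x)\mapsto V^K(x)-x^\top P_Kx$ is $C^\beta$ on $\G'\times\R^n$. On $\G'\times\{\|x\|\le\varrho\}$, its derivatives of orders $0,\dots,\beta$ are bounded by $C_\varrho\lambda$, where the constant $C_\varrho$ also depends on $\varrho$.
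\end{lemma}

\begin{lemma}[Landscape]\label{lem:land}
There are constants $\lambda_0\le\lambda_1$, $\mu$, $\phi$ and $\bar\eps$ such that, for every $f\in\F_{\lambda_0}$ and every admissible $\D$:
\begin{enumerate}
\item[(a)] On $\G'$, we have $|J-\C|\le\C(K_0)$, $\|\nabla J\|_F\le\phi$ and $\|\nabla^2J\|\le\phi$.
\item[(b)] On $\G$, we have $\|\nabla J\|_F^2\ge\mu(J-J^*)$.
\item[(c)] If $K\in\R^{m\times n}$ is $\eps$-optimal and $\eps\le\bar\eps$, then
\[
\langle\nabla J(K^*),K-K^*\rangle+\frac\mu2\|K-K^*\|_F^2\le\eps-\frac{\|\nabla J(K^*)\|_F^2}{2\phi}.
\]
\end{enumerate}
\end{lemma}

Our results can now be summarized as follows.

\begin{theorem}[Informal statement]
Suppose that Assumption~\ref{ass} holds and $A\ne0$. Fix $U\ge1$, then a large enough $C_m$, and then a small enough $\lambda>0$. Consider the number of calls needed to find an $\eps$-optimal gain with probability $4/5$, for all $f\in\F_\lambda$ and all admissible $\D$. As $\eps\to0$, it is
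\begin{itemize}
\item $\Theta(\eps^{-p})$ for the one-state and trajectory oracles, when only $U$-local runs count as successful;
\item $\Theta(1/\eps)$ for the two-point oracle.
\end{itemize}
If $(A,B)$ is not controllable, the restriction to $U$-local runs can be dropped.
\end{theorem}

The upper bounds are Theorem~\ref{thm:upper} and Corollary~\ref{cor:two}. The lower bounds are Theorem~\ref{thm:lower} and Proposition~\ref{prop:param}. The main new steps are Proposition~\ref{prop:mse} and Sublemma~\ref{sub:test}.

\section{Policy gradient with an interpolated baseline}

Fix $f\in\F_{\lambda_0}$, an admissible $\D$, and $K\in\G$. Differentiating $V^K(x_0)=Q^K(x_0,-Kx_0)$ in $K$ gives
\[
\nabla_KV^K(x_0)=-\nabla_uQ^K(x_0,-Kx_0)\,x_0^\top+\gamma(\nabla_KV^K)(x_1).
\]
All terms stay bounded along the trajectory by Lemma~\ref{lem:smooth}. Iterating, we obtain the deterministic policy gradient formula of~\cite{Silver}:
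\begin{equation}\label{eq:pg}
\nabla J(K)=-\frac1{1-\gamma}\,\E_{X\sim\nu_K}\big[\nabla_uQ^K(X,-KX)\,X^\top\big].
\end{equation}
When $Q^K$ is not quadratic in $u$, the exploration must be small to control the bias. Small exploration amplifies the variation of $V^K(X)$ between rollouts, so we first learn a baseline that removes most of this variation.

Make $N$ one-state calls with $u=-KX$. They yield independent states $X_1,\dots,X_N\sim\nu_K$ and the exact values $V^K(X_i)$. Let $\Pi$ be the space of polynomials on $\R^n$ of degree less than $\beta$. For $x\in\R^n$, consider the linear program
\begin{equation}\label{eq:lp}
\kappa(x):=\min_{a\in\R^N}\Big\{\sum_{i=1}^N|a_i|\,\|X_i-x\|^\beta\ \Big|\ \sum_{i=1}^Na_iq(X_i)=q(x)\text{ for all }q\in\Pi\Big\},
\end{equation}
with $\kappa(x)=\infty$ if it is infeasible. If $\kappa(x)\le1$, let $b(x):=\sum_ia_iV^K(X_i)$ for a minimizer $a$, chosen by a fixed rule. Otherwise let $b(x):=0$. Finally, put
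\[
r(x):=\min\big\{1,\ \max\{1/N,\ \kappa(x)^{1/\beta}\}\big\}.
\]

\begin{lemma}\label{lem:base}
Let $X\sim\nu_K$ be independent of $X_1,\dots,X_N$. Then $|b(X)-V^K(X)|\lesssim r(X)^\beta$ almost surely, and
\begin{equation}\label{eq:tail}
\PP\{r(X)>s\}\lesssim\frac1{Ns^n}\qquad\text{for all }s\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:smooth}, all the points lie in the ball of radius $\Gamma\sqrt{C_m}$, on which the derivatives of $V^K$ up to order $\beta$ are bounded by a constant. If $\kappa(X)>1$, then $r(X)=1$ and the first claim is immediate. Otherwise, let $q\in\Pi$ be the Taylor polynomial of $V^K$ at $X$. Then
\[
|b(X)-V^K(X)|\overset{\rm(i)}{=}\Big|\sum_ia_i\big(V^K(X_i)-q(X_i)\big)\Big|\overset{\rm(ii)}{\lesssim}\kappa(X)\le r(X)^\beta,
\]
where (i) uses the constraint in~\eqref{eq:lp} and (ii) is Taylor's theorem.

Inequality~\eqref{eq:tail} is trivial for $s<1/N$, so let $s\ge1/N$. Then $r(X)>s$ implies $\kappa(X)>s^\beta$. Put $X_{N+1}:=X$, and let $\kappa_i$ be the value of~\eqref{eq:lp} at $X_i$ when the other $N$ points are used as data. With $d:=\dim\Pi$, partition the ball into $\lesssim s^{-n}$ cells of diameter at most $s/d$.

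Consider the evaluation functionals $q\mapsto q(X_i)$ on $\Pi$ of the points in one cell. Choose among them a basis of their span whose determinant, in fixed coordinates on that span, is largest in absolute value. By Cramer's rule, each remaining functional is a combination of these at most $d$ basis elements with coefficients in $[-1,1]$. Each point outside the basis therefore has $\kappa_i\le d(s/d)^\beta\le s^\beta$.

Hence the number of indices with $\kappa_i>s^\beta$ is always $\lesssim s^{-n}$. The variables $\kappa_1,\dots,\kappa_{N+1}$ have the same law, so $\PP\{\kappa_{N+1}>s^\beta\}\lesssim s^{-n}/(N+1)$.
\end{proof}

Let $\eta$ be uniform on the unit ball of $\R^m$. By the Riesz representation theorem on a finite-dimensional space, there is a polynomial map $H:\R^m\to\R^m$ such that
\begin{equation}\label{eq:kernel}
\E[q(\eta)H(\eta)]=\nabla q(0)\quad\text{for every polynomial $q$ on $\R^m$ of degree less than }\beta.
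\end{equation}
For $\beta=2$, one can take $H(\eta)=(m+2)\eta$. We now make $N$ further calls. In each of them we observe $X$, draw a fresh $\eta$, and compute
\begin{equation}\label{eq:est}
\sigma:=r(X)N^{-1/(2\beta)},\qquad
g:=-\frac{Q^K(X,-KX+\sigma\eta)-b(X)}{(1-\gamma)\,\sigma}\,H(\eta)X^\top.
\end{equation}
Let $\est_N(K)$ be the average of these $N$ matrices. It uses $2N$ calls in total.

\begin{proposition}\label{prop:mse}
For all $K\in\G$ and $N\ge1$, we have $\E\|\est_N(K)-\nabla J(K)\|_F^2\lesssim N^{-1/p}$.
\end{proposition}

\begin{proof}
Put $\Psi(y):=Q^K(X,-KX+y)$, so that $\Psi(0)=V^K(X)$. By Lemma~\ref{lem:smooth}, the derivatives of $\Psi$ up to order $\beta$ are bounded by a constant on $\|y\|\le1$. Expand $\Psi(\sigma\eta)-b(X)$ to degree $\beta-1$ in $\eta$ and apply~\eqref{eq:kernel}. This gives
\[
\Big\|\E_\eta[g]+\frac{\nabla\Psi(0)X^\top}{1-\gamma}\Big\|_F\lesssim\sigma^{\beta-1}.
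\]
Moreover, Lemma~\ref{lem:base} gives $\|g\|_F\lesssim1+r(X)^\beta/\sigma$. Given $X_1,\dots,X_N$, the $N$ copies of $g$ are independent and identically distributed. Therefore
\begin{align*}
\E\|\est_N(K)-\nabla J(K)\|_F^2
&\overset{\rm(i)}{\lesssim}\E[\sigma^{2\beta-2}]+\frac1N\,\E\Big[1+\frac{r(X)^{2\beta}}{\sigma^2}\Big]\\
&\overset{\rm(ii)}{=}\frac1N+2N^{-(\beta-1)/\beta}\,\E[r(X)^{2\beta-2}],
\end{align*}
where (i) uses the conditional bias--variance decomposition, \eqref{eq:pg} and Jensen's inequality, and (ii) uses the choice of $\sigma$.

Let $\bar n:=\max\{n,2\beta(\beta-1)\}$. Inequality~\eqref{eq:tail} remains true with $\bar n$ in place of $n$. Since $\bar n>2\beta-2$,
\[
\E[r(X)^{2\beta-2}]\lesssim\int_0^1s^{2\beta-3}\min\Big\{1,\frac1{Ns^{\bar n}}\Big\}\,ds\lesssim N^{-(2\beta-2)/\bar n}.
\]
The claim follows because $\frac{\beta-1}\beta+\frac{2\beta-2}{\bar n}=\frac1p\le1$.
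\end{proof}

Algorithm~\ref{alg} combines this estimate with the standard median device for boosting confidence.

\begin{algorithm}
\caption{Policy gradient with an interpolated baseline}\label{alg}
\begin{algorithmic}[1]
\State Input: $K_0$, step size $\alpha$, horizon $T$, and integers $N_t,k_t$
\For{$t=0,\dots,T-1$}
\State Compute $k_t$ independent copies of $\est_{N_t}(K_t)$ by~\eqref{eq:lp} and~\eqref{eq:est}
\State $g_t\gets$ their entrywise median
\State $K_{t+1}\gets K_t-\alpha g_t$
\EndFor
\State \Return $K_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, $f\in\F_{\lambda_0}$, and $\D$ is admissible. Let $\eps\in(0,\C(K_0)]$ and $\delta\in(0,1/2]$. Put
\[
\alpha:=\min\Big\{\frac1\phi,\ \frac1\mu,\ \frac{\omega}{2(\phi+\sqrt{\mu\,\C(K_0)})}\Big\},\qquad
\eps_t:=2\,\C(K_0)\Big(1-\frac{\alpha\mu}4\Big)^t.
\]
Let $T$ be the first index with $\eps_T\le\eps$. Let $N_t:=\lceil C_1\eps_t^{-p}\rceil$ for a large enough constant $C_1$, and let $k_t$ be the least odd integer exceeding $8\log(mn2^{T-t}/\delta)$. Then Algorithm~\ref{alg} makes $\lesssim\eps^{-p}\log(1/\delta)$ one-state calls. With probability at least $1-\delta$, its run is $1$-local and $K_T$ is $\eps$-optimal.
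\end{theorem}

\begin{proof}
Condition on an iterate $K_t\in\G$. By Proposition~\ref{prop:mse}, Markov's inequality and the choice of $C_1$, each entry of each copy has squared error above $\mu\eps_t/(2mn)$ with probability at most $1/4$. By Hoeffding's inequality, the same event for the median has probability at most $e^{-k_t/8}$. Hence
\begin{equation}\label{eq:good}
\|g_t-\nabla J(K_t)\|_F^2\le\mu\eps_t/2
\end{equation}
fails with conditional probability at most $2^{t-T}\delta$. With probability at least $1-\delta$, it therefore holds at every $t<T$ for which $K_t\in\G$.

On this event, we show by induction that $K_t\in\G$ and $\Delta_t:=J(K_t)-J^*\le\eps_t$. For $t=0$, this follows from Lemma~\ref{lem:land}(a) and $J^*\ge0$. Suppose it holds at $t$. By~\eqref{eq:good}, $\alpha\|g_t\|_F\le\omega/2$, so the segment from $K_t$ to $K_{t+1}$ lies in $\G'$. Thus
\begin{align*}
\Delta_{t+1}&\overset{\rm(i)}{\le}\Delta_t-\frac\alpha2\|\nabla J(K_t)\|_F^2+\frac\alpha2\|g_t-\nabla J(K_t)\|_F^2\\
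&\overset{\rm(ii)}{\le}\Big(1-\frac{\alpha\mu}2\Big)\eps_t+\frac{\alpha\mu}4\eps_t=\eps_{t+1},
\end{align*}
where (i) uses Lemma~\ref{lem:land}(a) and $\alpha\phi\le1$, and (ii) uses Lemma~\ref{lem:land}(b) and~\eqref{eq:good}. Lemma~\ref{lem:land}(a) also gives $\C(K_{t+1})-\C(K^*)\le\Delta_{t+1}+2\,\C(K_0)\le4\,\C(K_0)$, so $K_{t+1}\in\G$. This completes the induction. The run is $1$-local because $\|\sigma\eta\|\le1$.

Finally, $\eps_{T-j}>\eps(1-\alpha\mu/4)^{1-j}$ for $1\le j\le T$. The number of calls is therefore
\[
\sum_{t<T}2N_tk_t\lesssim\eps^{-p}\sum_{j\ge1}\Big(1-\frac{\alpha\mu}4\Big)^{p(j-1)}\Big(j+\log\frac1\delta\Big)\lesssim\eps^{-p}\log\frac1\delta.\qedhere
\]
\end{proof}

For comparison, the usual two-point argument~\cite{Malik} is unaffected by the nonlinearity.

\begin{corollary}\label{cor:two}
Under the hypotheses of Theorem~\ref{thm:upper}, an $\eps$-optimal gain can be found with probability $1-\delta$ from $\lesssim\eps^{-1}\log(1/\delta)$ two-point calls.
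\end{corollary}

\begin{proof}
Let $Z$ be uniform on the Frobenius unit sphere and $s:=\omega/(2N)$. By Lemma~\ref{lem:smooth}, the matrix $mn\,s^{-1}(V^{K+sZ}(x_0)-V^K(x_0))Z$ has norm $\lesssim1$, and estimates $\nabla J(K)$ with bias $\lesssim s$. An average of $N$ copies has mean squared error $\lesssim1/N$. Now repeat the preceding proof with $p$ replaced by $1$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Throughout this section, $A\neq0$ and $U\ge1$ is fixed. We place the nonlinearity in a unit cube where a rollout can start, but which it can never enter later. The learner then cannot choose the states at which it sees $f$.

\begin{lemma}[A transient cube]\label{lem:cube}
There are unit vectors $v,w\in\R^n$ and $L>3\sqrt n$, independent of $C_m$, such that the cube $\Omega:=Lv+[0,1]^n$ and the set $\mathcal S:=\Omega\cup(-\Omega)\cup\{\|x\|\le\sqrt{2n}\}$ have the following properties.
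\begin{enumerate}
\item[(a)] For $x\in\Omega$, we have $v^\top x\ge1$ and $w^\top PM_{K^*}x\ge1$.
\item[(b)] Let $x_0\in\mathcal S$ and $x_{t+1}=Ax_t+Bu_t+d_t$, with $\|d_t\|\le1$. If $\sup_t\|u_t+Kx_t\|\le U$ for some $K\in\G$, then $x_t\notin\Omega$ for all $t\ge1$. If $(A,B)$ is not controllable, this conclusion holds for arbitrary inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $RK^*=\gamma B^\top PM_{K^*}$, we have $A=(I+\gamma BR^{-1}B^\top P)M_{K^*}$, and so $M_{K^*}\neq0$. Choose $v$ with $M_{K^*}v\ne0$, and put $w:=M_{K^*}v/\|M_{K^*}v\|$. Then $w^\top PM_{K^*}v>0$, so (a) holds for large $L$.

For (b), note that $x_0$ lies within $\sqrt{2n}$ of $\varsigma Lv$ for some $\varsigma\in\{-1,0,1\}$. If $x_t\in\Omega$ with $t\ge1$, then~\eqref{eq:decay} gives
\[
L\,\|(I-\varsigma M_K^t)v\|\le\sqrt n+\Gamma\sqrt{2n}+\frac{\Gamma(\|B\|U+1)}{1-\rho_0}.
\]
The Neumann series gives $\|(I-\varsigma M_K^t)^{-1}\|\le\Gamma/(1-\rho_0)$. The left side is thus at least $L(1-\rho_0)/\Gamma$, which is a contradiction for large $L$.

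If $(A,B)$ is not controllable, the Hautus test provides a unit vector $y\in\mathbb C^n$ and $\zeta\in\mathbb C$ with $y^*A=\zeta y^*$ and $y^*B=0$. Since $\zeta$ is an eigenvalue of $M_{K_0}$, we have $|\zeta|<1$. Two proper subspaces do not cover $\R^n$, so we may choose $v$ above with $y^*v\ne0$ as well. For arbitrary inputs, $t\ge1$ and large $L$,
\[
|y^*x_t|\le|\zeta|\big(L|y^*v|+\sqrt{2n}\big)+\frac1{1-|\zeta|}<L|y^*v|-\sqrt n .
\]
Hence $x_t\notin\Omega$.
\end{proof}

From now on, $C_m\ge(L+\sqrt n)^2$. Put
\[
\pi_0:=\frac1{4(L+\sqrt n)^2},\qquad\Sigma:=\frac1{1-2\pi_0}\Big(I-2\pi_0\int_\Omega xx^\top dx\Big),
\]
so that $I/2\preceq\Sigma\preceq2I$. Let $\D_0$ have constant density $\pi_0$ on $\Omega\cup(-\Omega)$, and spread its remaining mass equally over the points of $\Sigma^{1/2}\{-1,1\}^n$. Then $\D_0$ is admissible, is supported on $\mathcal S$, and has no atoms in $\Omega$.

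Our nonlinear terms have the form
\begin{equation}\label{eq:f}
f(x,u)=w\,g(x,u),\qquad g(x,u):=W(x)+h\,S(x)\sin\Big(\frac{e_1^\top(u+K^*x)}h\Big),
\end{equation}
where $h\in(0,1]$ and the scalar functions $W$ and $S$ vanish outside $\Omega$.

\begin{lemma}\label{lem:grad}
Suppose that $f\in\F_{\lambda_0}$ has the form~\eqref{eq:f} with $|g|\le1$, and that $\D$ is admissible and supported on $\mathcal S$. Then, with $x\sim\D$,
\[
\nabla J(K^*)=-2\gamma B^\top Pw\,\E[W(x)x^\top]-2\gamma e_1\E\big[S(x)\big(w^\top PM_{K^*}x+W(x)\,w^\top Pw\big)x^\top\big].
\]
\end{lemma}

\begin{proof}
For $K\in\G$, Lemma~\ref{lem:cube}(b) shows that the closed loop is linear from time $1$ onward. Thus $V^K(x)=\ell(x,-Kx)+\gamma x_1^\top P_Kx_1$ with $x_1=M_Kx+w\,g(x,-Kx)$, and
\[
J(K)=\C(K)+\gamma\,\E\big[2g(x,-Kx)\,w^\top P_KM_Kx+g(x,-Kx)^2\,w^\top P_Kw\big].
\]
The gain $K^*$ is interior to $\G$, and $P_K\succeq P=P_{K^*}$ by~\eqref{eq:square}. Hence the derivatives of $P_K$ and $\C(K)$ vanish at $K^*$. At that point, $g(x,-Kx)$ has value $W(x)$ and gradient $-S(x)e_1x^\top$. The product rule gives the formula.
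\end{proof}

The next lemma shows that a good gain reveals the sign of this gradient.

\begin{lemma}\label{lem:decode}
Let $c_0:=\min\{1/2,\sqrt{\mu/(8\phi)}\}$. Let $f\in\F_{\lambda_0}$, let $\D$ be admissible, and suppose that $\|\nabla J(K^*)-\theta\Lambda\|_F\le c_0\|\Lambda\|_F$ for some $\theta\in\{-1,1\}$ and $\Lambda\ne0$. If $\eps\le\min\{\bar\eps,\|\Lambda\|_F^2/(32\phi)\}$, then every $\eps$-optimal $K$ satisfies $\theta\langle\Lambda,K-K^*\rangle<0$.
\end{lemma}

\begin{proof}
Put $Z:=K-K^*$. Lemma~\ref{lem:land}(c) and $\|\nabla J(K^*)\|_F\ge\|\Lambda\|_F/2$ give
\[
\theta\langle\Lambda,Z\rangle\le\eps-\frac{\|\Lambda\|_F^2}{8\phi}+c_0\|\Lambda\|_F\|Z\|_F-\frac\mu2\|Z\|_F^2
\le\eps-\frac{\|\Lambda\|_F^2}{8\phi}+\frac{c_0^2\|\Lambda\|_F^2}{2\mu}<0.\qedhere
\]
\end{proof}

We can now state the lower bound precisely.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds, $A\ne0$, $U\ge1$, and $C_m\ge(L+\sqrt n)^2$. There is a constant $c$ with the following property. Let $\lambda\in(0,\lambda_0]$ and $N\ge1$, and consider any learner that returns $\widehat K$ after at most $N$ trajectory or one-state calls. Then there are $f\in\F_\lambda$ and an admissible $\D$ for which
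\begin{equation}\label{eq:lower}
\PP\big\{\text{the run is $U$-local and }J(\widehat K)-J^*\le c\lambda^2N^{-1/p}\big\}\le\frac23 .
\end{equation}
If $(A,B)$ is not controllable, \eqref{eq:lower} holds without the locality condition.
\end{theorem}

In particular, success with probability $4/5$ at accuracy $\eps$ requires $N\ge(c\lambda^2/\eps)^p$. The exponent is the same for every $\lambda>0$, however small.

The proof rests on two propositions, for which we need two standard tools. The first is Le Cam's method~\cite[Chapter~2]{Tsybakov}. If two laws have Hellinger affinity $\int\sqrt{d\PP_+\,d\PP_-}\ge1-z$, then their total variation distance is at most $\sqrt{2z}$. Consequently, for a uniform sign $\theta$, every estimate $\hat\theta$ based on a draw from $\PP_\theta$ satisfies
\begin{equation}\label{eq:lecam}
\PP\{\hat\theta=\theta\}\le\tfrac12+\tfrac12\sqrt{2z}.
\end{equation}
The second is a bump with vanishing moments. Let $\chi_0$ be smooth, supported in $[-1,2]^n$, and equal to one near $[0,1]^n$. Put $\psi(y):=\partial_{y_1}^3\big(y_1^3\chi_0(y)/6\big)$. Then $\psi=1$ on $[0,1]^n$, and integration by parts gives
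\begin{equation}\label{eq:mom}
\int\psi(y)q(y)\,dy=0\quad\text{for every polynomial $q$ of degree at most two.}
\end{equation}

\begin{proposition}\label{prop:nonparam}
Suppose that $n>2\beta$. Then the conclusions of Theorem~\ref{thm:lower} hold with $1/p$ replaced by $(\beta-1)(n+2\beta)/(n\beta)$, and with the fixed distribution $\D=\D_0$.
\end{proposition}

\begin{proof}
We draw $f$ at random. The function $S$ will carry a hidden sign, and $W$ will conceal it. Let $c_1,c_2\le1$ be small constants, and put
\[
a:=c_1\lambda,\qquad h:=c_2N^{-\frac1n-\frac1{2\beta}}.
\]
Let $k_0$ be the least integer with $2^{k_0}\ge24\sqrt n\,N^{1/n}$. For $k\ge k_0$, let $\mathcal J_k$ be the set of $j\in\mathbb Z^n$ for which the cube $\Omega_{k,j}:=2^{-k}(j+[-1,2]^n)$ lies in $\Omega$. Fix a smooth nonzero function $\chi:\R^n\to[0,1]$ supported in $\Omega':=Lv+[1/4,3/4]^n$.

Let $\theta$ be a uniform sign, and let $\xi_{k,j}$ be independent variables, also independent of $\theta$, with density $\cos^2(\pi s/2)$ on $[-1,1]$. Define $f$ by~\eqref{eq:f}, with
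\[
S(x):=\theta ah^{\beta-1}\chi(x),\qquad
W(x):=\sum_{k\ge k_0}\sum_{j\in\mathcal J_k}a_k\,\xi_{k,j}\,\psi(2^kx-j),\qquad
a_k:=a\,2^{-\beta k-(k-k_0)/4}.
\]
At each level, a point belongs to at most $4^n$ of the cubes. The derivatives of the $k$th level, of orders $0,\dots,\beta$, are thus $\lesssim a2^{-(k-k_0)/4}$. So the series converges in $C^\beta$, with derivatives $\lesssim a$. The sine term has amplitude $ah^\beta$, so its derivatives up to order $\beta$ are also $\lesssim a$. For small $c_1$, every realization satisfies $f\in\F_\lambda$ and $|g|\le1$.

By~\eqref{eq:mom}, $\E[W(x)x^\top]=0$ under $\D_0$. Lemma~\ref{lem:grad} then gives $\|\nabla J(K^*)-\theta\Lambda\|_F\lesssim a^2h^{\beta-1}$, where
\[
\Lambda:=-2\gamma\pi_0ah^{\beta-1}e_1\int\chi(x)\,(w^\top PM_{K^*}x)\,x^\top dx
\]
is not random. By Lemma~\ref{lem:cube}(a), $\|\Lambda\|_F\ge|e_1^\top\Lambda v|\gtrsim ah^{\beta-1}$. For small $c_1$, Lemma~\ref{lem:decode} therefore applies to every realization. Define $\hat\theta:=1$ if $\langle\Lambda,\widehat K-K^*\rangle<0$, and $\hat\theta:=-1$ otherwise. There is a constant $c_3$ such that
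\begin{equation}\label{eq:reduce}
J(\widehat K)-J^*\le c_3\lambda^2h^{2\beta-2}\quad\Longrightarrow\quad\hat\theta=\theta.
\end{equation}

We may assume that the learner makes exactly $N$ trajectory calls. Consider an \emph{ideal experiment}, in which $f$ acts only at the first step of each rollout and all later steps are linear. Couple it with the real experiment by using the same $f$, initial states and internal randomness. By Lemma~\ref{lem:cube}(b), the two runs coincide whenever the real one is $U$-local. They always coincide if $(A,B)$ is not controllable.

\begin{sublemma}\label{sub:test}
If $c_2$ is small enough, then $\PP\{\hat\theta=\theta\}\le2/3$ in the ideal experiment.
\end{sublemma}

\emph{Proof of Sublemma~\ref{sub:test}.} Let $X_i$ and $u^{(i)}$ be the initial state and first input of rollout $i$, and put $Y_i:=g(X_i,u^{(i)})$. Condition on $X_1,\dots,X_N$ and on the internal randomness, which are independent of $f$. Then $u^{(i)}$ is a function of $Y_1,\dots,Y_{i-1}$, and $\hat\theta$ is a function of $Y_1,\dots,Y_N$.

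Let $\mathcal I:=\{i\mid X_i\in\Omega'\}$. We give each $i\in\mathcal I$ a bump that no other rollout sees. Let $d_i$ be the distance from $X_i$ to the nearest other initial state, with $d_i=\infty$ if $N=1$. It is positive almost surely. Let $k_i$ be the least $k\ge k_0$ with $3\sqrt n\,2^{-k}<d_i$, and let $j_i:=\lfloor2^{k_i}X_i\rfloor$, rounded coordinatewise. The cube $\Omega_{k_i,j_i}$ contains $X_i$. Its diameter is at most $1/8$ and less than $d_i$, so it lies in $\Omega$ and contains no other initial state. The corresponding bump equals one at $X_i$ and zero at the other initial states. In particular, the pairs $(k_i,j_i)$ are distinct.

Condition further on all coefficients except $\xi_i:=\xi_{k_i,j_i}$, $i\in\mathcal I$. These remain independent, with their original density. For $i\notin\mathcal I$, the value $Y_i$ is now fixed and does not depend on $\theta$. For $i\in\mathcal I$,
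\[
Y_i=y_i+a_{k_i}\xi_i+\theta\,m_i(Y_1,\dots,Y_{i-1}),\qquad|m_i|\le ah^\beta,
\]
where the number $y_i$ and the function $m_i$ are fixed.

The square root $\varphi(s):=\cos(\pi s/2)1_{|s|\le1}$ of the density is absolutely continuous, with $\int(\varphi')^2=\pi^2/4$. Hence, for every shift $d$,
\[
\int\varphi(s)\varphi(s-d)\,ds=1-\frac12\int\big(\varphi(s)-\varphi(s-d)\big)^2ds\ge1-\frac{\pi^2d^2}8.
\]
For every history, the two conditional laws of $Y_i$ thus have affinity at least $1-z_i$, where $z_i:=\pi^2a^2h^{2\beta}/(2a_{k_i}^2)$. Integrating the variables from last to first, the two joint laws have affinity at least $\prod_{i\in\mathcal I}\max\{0,1-z_i\}\ge1-\sum_{i\in\mathcal I}z_i$. By~\eqref{eq:lecam} and Jensen's inequality, removing the conditioning gives
\begin{equation}\label{eq:test}
\PP\{\hat\theta=\theta\}\le\frac12+\frac12\Big(2\,\E\sum_{i\in\mathcal I}z_i\Big)^{1/2}.
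\end{equation}

It remains to control close pairs of initial states. If $k_i=k_0+l$ with $l\ge1$, then $d_i\le6\sqrt n\,2^{-k_0-l}\le N^{-1/n}2^{-l}/4$. The ball of this radius around a point of $\Omega'$ lies in $\Omega$, and has $\D_0$-measure at most $2^{-ln}/N$. A union bound gives $\PP\{i\in\mathcal I,\ k_i=k_0+l\}\le2^{-ln}$, which also holds for $l=0$. Therefore
\[
\E\sum_{i\in\mathcal I}z_i\le\frac{\pi^2}2Nh^{2\beta}\,2^{2\beta k_0}\sum_{l\ge0}2^{-l(n-2\beta-1/2)}
\overset{\rm(i)}{\lesssim}h^{2\beta}N^{1+2\beta/n}=c_2^{2\beta},
\]
where (i) uses $n\ge2\beta+1$ and $2^{k_0}\lesssim N^{1/n}$. For small $c_2$, the right side of~\eqref{eq:test} is at most $2/3$. \hfill$\diamond$

\smallskip
We return to the proposition. By~\eqref{eq:reduce}, the coupling and Sublemma~\ref{sub:test}, the probability that the real run is $U$-local and $J(\widehat K)-J^*\le c_3\lambda^2h^{2\beta-2}$ is at most $2/3$ on average over $f$. It is therefore at most $2/3$ for some realization. Locality was used only in the coupling, so it is not needed for uncontrollable pairs. Since $h^{2\beta-2}=c_2^{2\beta-2}N^{-(\beta-1)(n+2\beta)/(n\beta)}$, the proof is complete.
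\end{proof}

\begin{remark}[Approximately quadratic $Q$-functions]\label{rem:approx}
These systems come very close to the structure proposed in~\cite[Remark~3.2]{MOG}. Let $K\in\G$, let $x$ be a state that the one-state oracle can reveal, and let $\|u+Kx\|\le U$. By Lemma~\ref{lem:cube}(b), $Q^K(x,u)=\ell(x,u)+\gamma y^\top P_Ky$, where $y=Ax+Bu+w\,g(x,u)$. Deleting the sine term makes this expression exactly quadratic in $u$, and changes it by $\lesssim\lambda h^\beta$. For fixed $\lambda$, this is of order $\eps^{\beta/(2\beta-2)}$, where $\eps$ is the accuracy in~\eqref{eq:reduce}. For $\beta=2$ and $n\ge5$, the rate $1/\eps$ thus fails for local learners even when the $Q$-values they can query are within $\mathcal O(\eps)$ of a quadratic in the input.
\end{remark}

The second proposition accounts for the cost of not knowing $\D$.

\begin{proposition}\label{prop:param}
Under the hypotheses of Theorem~\ref{thm:lower}, there is a constant $c$ with the following property. For every $\lambda\in(0,\lambda_0]$ and every learner making at most $N$ calls to any of the three oracles, there are $f\in\F_\lambda$ and an admissible $\D$ with $\PP\{J(\widehat K)-J^*\le c\lambda^2/N\}\le2/3$.
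\end{proposition}

\begin{proof}
Translate and rescale $\psi$ to a nonzero function $\tilde\psi$ supported in $\Omega$, with $|\tilde\psi|\le1$. In~\eqref{eq:f}, take $W=0$, $h=1$ and $S=a\tilde\psi$. Here $a$ is a small constant multiple of $\lambda$, so that $f\in\F_\lambda$ and $|g|\le1$. Put $\tau:=1/(5\sqrt N)$. For $\theta=\pm1$, obtain $\D_\theta$ from $\D_0$ by changing the density on $\Omega$ to $\pi_0(1+\theta\tau\tilde\psi)$. By~\eqref{eq:mom}, both distributions are admissible. Lemma~\ref{lem:grad} and~\eqref{eq:mom} give $\nabla J(K^*)=\theta\Lambda$, where
\[
\Lambda:=-2\gamma\pi_0a\tau\,e_1\int\tilde\psi(x)^2\,(w^\top PM_{K^*}x)\,x^\top dx,\qquad\|\Lambda\|_F\ge|e_1^\top\Lambda v|\gtrsim\lambda\tau.
\]
By Lemma~\ref{lem:decode}, a $(c\lambda^2/N)$-optimal gain determines $\theta$ if $c$ is small enough.

The function $f$ does not depend on $\theta$. The output is therefore a function of the $N$ initial states and of independent randomness. Since $\sqrt{1-\tau^2\tilde\psi^2}\ge1-\tau^2$, the two laws of these states have affinity at least $1-N\tau^2=24/25$. By~\eqref{eq:lecam}, a uniform $\theta$ is recovered with probability at most $\frac12+\frac{\sqrt2}{10}<\frac23$.
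\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $p=1$, apply Proposition~\ref{prop:param}. If $p>1$, then $n>2\beta(\beta-1)\ge2\beta$, and Proposition~\ref{prop:nonparam} applies.
\end{proof}

\section{Summary and discussion}

For small smooth perturbations of LQR with a random initial state, and under the hypotheses of Theorem~\ref{thm:lower}, the oracle of~\cite{MOG} has sample complexity $\Theta(\eps^{-p})$ among learners with bounded exploration. It matches the two-point rate up to dimension $2\beta(\beta-1)$ and is polynomially slower beyond it. Observing the whole trajectory does not change this rate.

Several questions remain. For controllable pairs, large inputs might steer the system back to a state already seen and so imitate a reset. Our lower bound does not cover such runs, including runs in which Gaussian exploration exceeds $U$. Our hard nonlinearities depend on the input, so the optimal exponent may be smaller for terms $f(x)$ as in~\cite{Qu}. We have not tracked the constants, which may be exponential in $n$, and we have not treated noisy dynamics.

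\appendix
\section{Proofs of the regularity properties}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $K\in\G'$, the norm $|y|_K:=\sup_t\rho_0^{-t}\|M_K^ty\|$ satisfies $\|y\|\le|y|_K\le\Gamma\|y\|$ and $|M_Ky|_K\le\rho_0|y|_K$. Let $\bar k:=1+\sup_{\G'}\|K\|$, and choose $\lambda_1\le1$ with $\rho_1:=\rho_0+\Gamma\bar k\lambda_1<1$. Every recursion $y_{t+1}=(M_K+E_t)y_t+w_t$ with $\|E_t\|\le\bar k\lambda_1$ then satisfies $|y_{t+1}|_K\le\rho_1|y_t|_K+\Gamma\|w_t\|$. Hence
\begin{equation}\label{eq:iss}
\sup_t\|y_t\|\le\Gamma\|y_0\|+\frac\Gamma{1-\rho_1}\sup_t\|w_t\|.
\end{equation}
Since $f(0,0)=0$, we can write $f(x_t,-Kx_t)=E_tx_t$ with $\|E_t\|\le\bar k\lambda$. This proves the bound on trajectories.

Regard $x_t$ as a $C^\beta$ function of $(K,x)$, with $\|x\|\le\varrho$. Let $\partial$ be a partial derivative of order $j\in\{1,\dots,\beta\}$. The chain rule gives
\[
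\partial x_{t+1}=(M_K+E_t)\,\partial x_t+w_t,\qquad E_t:=D_xf(x_t,-Kx_t)-D_uf(x_t,-Kx_t)K.
\]
Here $w_t$ is a fixed polynomial in $B$, $K$, the derivatives of $x_t$ of orders $0,\dots,j-1$, and the derivatives of $f$ of orders $1,\dots,j$. By~\eqref{eq:iss} and induction on $j$, all derivatives of $x_t$ up to order $\beta$ are bounded uniformly in $t$ and $f$. It follows that those of $f(x_t,-Kx_t)$ are $\mathcal O(\lambda)$.

The difference $d_t:=x_t-M_K^tx$ satisfies $d_0=0$ and $d_{t+1}=M_Kd_t+f(x_t,-Kx_t)$. The same induction shows that its derivatives of orders $0,\dots,\beta$ are $\mathcal O(\lambda)$, uniformly in $t$. Finally,
\[
V^K(x)-x^\top P_Kx=\sum_{t\ge0}\gamma^t\,d_t^\top(Q+K^\top RK)(2x_t-d_t),
\]
and this series can be differentiated term by term because $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
Let $f\in\F_\lambda$ with $\lambda\le\lambda_1$. Since $\E[x_0^\top P_Kx_0]=\C(K)$, Lemma~\ref{lem:smooth} gives
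\begin{equation}\label{eq:close}
|J-\C|+\|\nabla J-\nabla\C\|_F+\|\nabla^2J-\nabla^2\C\|\lesssim\lambda\quad\text{on }\G'.
\end{equation}
The first two derivatives of $\C$ are bounded on $\G'$ by~\eqref{eq:decay}. This proves (a) for small $\lambda_0$.

Put $\sigma_R:=\sigma_{\min}(R)$. Summing~\eqref{eq:square} along a linear trajectory gives $\C(K)-\C(K^*)\ge\sigma_R\|K-K^*\|_F^2$ for stable $K$, so $\nabla^2\C(K^*)\succeq2\sigma_RI$. By continuity and~\eqref{eq:close}, there is a fixed closed ball $\mathcal B\subset\G$ centered at $K^*$ on which $\nabla^2J\succeq\sigma_RI$ for all small $\lambda$.

We next show that nearly optimal gains lie in $\mathcal B$. Let $K\in\R^{m\times n}$ have $J(K)<\infty$. Since $\|f(x,u)\|\le\lambda\|(x,u)\|$ and $\ell$ is positive definite, \eqref{eq:square} gives, for a constant $C$ independent of $K$,
\[
(1+C\lambda)\,\ell(x_t,-Kx_t)+\gamma x_{t+1}^\top Px_{t+1}\ge x_t^\top Px_t+\sigma_R\|(K-K^*)x_t\|^2 .
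\]
Multiply by $\gamma^t$ and sum. The terms involving $P$ telescope, because a finite cost implies $\gamma^t\|x_t\|^2\to0$. Keeping only the square at $t=0$ and taking expectations,
\[
(1+C\lambda)J(K)\ge\C(K^*)+\sigma_R\|K-K^*\|_F^2 .
\]
Also, $J^*\le J(K^*)\le\C(K^*)+\mathcal O(\lambda)$. An $\eps$-optimal gain with $\eps\le1$ thus satisfies $\|K-K^*\|_F^2\lesssim\lambda+\eps$. For small $\lambda_0$ and $\bar\eps$, all $\bar\eps$-optimal gains lie in $\mathcal B$. In particular, $J^*=\min_{\mathcal B}J$.

On $\mathcal B$, strong convexity now gives $\|\nabla J\|_F^2\ge2\sigma_R(J-J^*)$. For the rest of $\G$, recall from~\cite{FGKM,Malik} that, for stable $K$,
\[
\nabla\C(K)=2\big((R+\gamma B^\top P_KB)K-\gamma B^\top P_KA\big)\sum_{t\ge0}\gamma^tM_K^t(M_K^t)^\top .
\]
If this vanishes, then $P_K$ solves the Riccati equation, and so $K=K^*$. Hence $\|\nabla\C\|_F\gtrsim1$ on the compact set $\G\setminus\operatorname{int}\mathcal B$. By~\eqref{eq:close}, the same holds for $\nabla J$ if $\lambda_0$ is small. Since $J-J^*\le12\,\C(K_0)$ on $\G$, part (b) follows with some $\mu\le\sigma_R$.

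For (c), we have $\|\nabla J(K^*)\|_F\lesssim\lambda$, so $K^*-\nabla J(K^*)/\phi\in\mathcal B$ for small $\lambda_0$. Part (a) then gives $J^*\le J(K^*)-\|\nabla J(K^*)\|_F^2/(2\phi)$. An $\eps$-optimal $K$ lies in $\mathcal B$, where strong convexity gives
\[
J(K^*)+\langle\nabla J(K^*),K-K^*\rangle+\frac\mu2\|K-K^*\|_F^2\le J(K)\le J^*+\eps .
\]
Combining the two inequalities proves (c).
\end{proof}

\end{document}
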